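# PAC Learning Unambiguous Trace Languages by Queries: Quasi-Polynomial Time for Octahedron-Free Concurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a learning algorithm for regular trace languages defined by unambiguous automata. The alphabet is fixed, and its concurrence graph must have no induced octahedron $K_{2,2,2}$. This covers every transitive concurrence relation, and also the direct product of two free monoids, where the targets are the unambiguous rational relations. The learner uses membership queries and random examples from an arbitrary distribution, and outputs a probably approximately correct program. For automata with $n$ states and examples of length at most $m$, it runs in time $(nm)^{O(\log^4 m)}$ for fixed accuracy and confidence. The main tool is a bound on the noncommutative rank of a table of unverified conjectures.

## 1 Introduction

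Ferretti and Mauri [FM94] asked how far Angluin's query learning [An87] extends to regular trace languages, which in general are not recognizable by finite automata. They pick one string from each trace and run a learner for strings. Their method needs a transitive concurrence relation and a special form of regular expression.

We replace the condition on expressions by unambiguity: each trace has at most one accepting path. Some restriction is to be expected, since nondeterministic automata are cryptographically hard to learn even when no letters commute [AK95]. For transitive relations every regular trace language has an unambiguous automaton, possibly a larger one [BMS86].

The difficult case already occurs in $\{a,b\}^\star\times\{c,d\}^\star$, where automata on traces are two-tape automata. The Hankel matrix of the relation that copies one tape to the other has rank exponential in the length. Moreover, a query does not reveal how the target interleaves its tapes. The closest earlier results are those of Yokomori [Yo93], for *deterministic* two-tape automata, and of Melideo and Varricchio [MV98], for two-tape automata with multiplicities and one *unary* tape. Both use exact learning. We know of no published subexponential algorithm, from membership queries and arbitrarily distributed examples, for all unambiguous two-tape automata.

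We obtain quasi-polynomial time for these automata, and for two-tape automata with weights in a finite field (Theorem 8). The result extends to every fixed concurrence relation that does not contain three independent binary tapes (Theorem 9). Unlike [FM94], we obtain PAC learning rather than exact identification, and the hypothesis is a program.

The proof has three parts. We first encode each trace by *two* strings. We then run many one-tape learners on the second string, each with the first string fixed. Their conjectures cannot be verified, but a quasi-polynomial set of tests forces the table of conjectures to have small rank. Finally, we use this rank bound to compress the sample.

## 2 Definitions and Notations

Let $\Sigma$ be an alphabet of $\sigma$ letters, $\theta$ a symmetric irreflexive *concurrence relation*, and $M(\Sigma,\theta)$ the associated monoid of traces. Two letters are *dependent* if they are not related by $\theta$. Two strings belong to the same trace if and only if they have the same projection on every pair of dependent letters [CP85].

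We call $\theta$ *octahedron-free* if there are no three pairs of distinct dependent letters such that letters from different pairs are always related by $\theta$. Transitive relations and triangle-free relations have this property.

An *automaton* over a field $K$ consists of a row vector $\lambda$, an $n\times n$ matrix $A_x$ for each letter $x$, and a column vector $\gamma$. Its value on a trace $t$ is
$$f(t)=\sum_{z\in t}\lambda A_{z_1}\cdots A_{z_{|z|}}\gamma .$$
A nondeterministic automaton accepting $L\subseteq\Sigma^\star$ is *unambiguous* if, for each trace, at most one accepting path has its label in that trace. With unit weights in $\mathbb F_2$, it then computes the characteristic function of $[L]_\theta$. A *two-tape automaton* is an automaton on the trace monoid $X^\star\times Y^\star$.

The learner is given $n$, a length bound $m\ge2$, and $\varepsilon,\delta\le1/2$. It receives examples $(t,f(t))$ from an unknown distribution on traces of length at most $m$. A *membership query* returns $f(t)$ for one trace $t$ of its choice. To *learn* $f$ is to output, with probability at least $1-\delta$, a program that differs from $f$ with probability at most $\varepsilon$. Our time bounds apply to both the learner and this program.

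A *block* of a string is a maximal set of occurrences of one letter $x$ that are not separated by any other letter dependent on $x$. Put $e<e'$ when the letters of the blocks $e,e'$ are dependent and $e$ comes first, and take the transitive closure. The *clock* of $e$ is the vector counting, for each letter, the blocks of that letter that are $\le e$. This is the usual vector clock of distributed computing. The *label* of $e$ consists of its letter, its length and its clock.

For subsets of a poset, $S\parallel S'$ means that every element of $S$ is incomparable with every element of $S'$. An *ideal* is a downward closed set. Any two ideals satisfy $D\setminus E\parallel E\setminus D$.

**Theorem 1.** *The labelled poset $B(t)$ of blocks depends only on the trace $t$ and is a union of $\sigma$ chains. Its order is the componentwise order of the clocks, and its labels determine $t$. If $\theta$ is octahedron-free, then:*

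$(\ast)$ *among any three pairwise $\parallel$ subsets of $B(t)$, one has at most $\sigma$ elements.*

*Proof.* The blocks and their order can be read from the projections on dependent pairs. The blocks of one letter form a chain. If $e$ is the $j$-th block of $x$, then $e\le e'$ exactly when the clock of $e'$ is at least $j$ in coordinate $x$. This gives the claim on clocks. Writing out the blocks by increasing sum of their clocks gives a string with the right projections, hence a string of $t$.

Suppose $(\ast)$ fails. Each of the three sets then contains a pair $e_i<e_i'$. Let $e_i''\le e_i'$ cover $e_i$. The three pairs $\{e_i,e_i''\}$ are still pairwise $\parallel$, so letters from different pairs are related by $\theta$. The two letters of a covering pair are dependent. They are also distinct, since two blocks of one letter have another block between them. Thus $\theta$ contains an octahedron. □

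## 3 Main Results

Section 3.1 reduces octahedron-free relations to two tapes, and its constants depend on $\sigma$. Sections 3.2 and 3.3 solve the problem for two tapes.

### 3.1 Choosing Two Strings

Assume $\theta$ is octahedron-free, and put $\ell=35\sigma$. A subset of $B(t)$ is *convex* if it contains every element lying between two of its elements.

**Lemma 2.** *The graph of the relation $\parallel$ on the convex $\ell$-element subsets of $B(t)$ is bipartite.*

*Proof.* For ideals of equal size put $d(E,E')=|E\setminus E'|$. We first construct, on the ideals of each size, a function $\varphi$ with
$$0\le d(E,E')-|\varphi(E)-\varphi(E')|\le6\sigma. \tag{1}$$

Let $D,D'$ be ideals of that size at the largest distance $\Delta$. If $\Delta\le\sigma$, take $\varphi=0$. Otherwise put $S=D\setminus D'$, $S'=D'\setminus D$ and $\varphi(E)=|E\cap S|$. Each of the triples
$$E\setminus(D\cup D'),\ S\setminus E,\ S'\setminus E\qquad\text{and}\qquad(D\cap D')\setminus E,\ S\cap E,\ S'\cap E$$
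is pairwise $\parallel$. Since $d(E,D),d(E,D')\le\Delta$, the first set of each triple is the smallest. By $(\ast)$ it has at most $\sigma$ elements. Hence $|E\cap S'|$ is within $\sigma$ of $\Delta-\varphi(E)$.

Suppose $\varphi(E)\ge\varphi(E')$. Applying $(\ast)$ to $S\cap(E\setminus E')$, $S\cap(E'\setminus E)$ and $S'$ shows that the second set has at most $\sigma$ elements. So the size of the first exceeds $\varphi(E)-\varphi(E')$ by between $0$ and $\sigma$. Exchanging the roles of $S,S'$ and using $|E\cap S'|\le|E'\cap S'|+2\sigma$ gives $|S'\cap(E\setminus E')|\le3\sigma$. At most $2\sigma$ elements of $E\setminus E'$ lie outside $S\cup S'$. This proves (1).

Next we align consecutive sizes, in increasing order. Consider all pairs $(r,r^+)=(\varphi(E),\varphi(E^+))$, where the ideal $E^+$ is $E$ with one more element. By (1), the distances between first coordinates and between the corresponding second coordinates differ by at most $c=6\sigma+1$.

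Take pairs $(r_0,r_0^+)$ and $(r_1,r_1^+)$ with least and greatest first coordinate. Translate and reflect $\varphi$ on the larger size so that $r_0^+=r_0\le r_1^+$, and measure all values from $r_0$. Every pair then has $\big||r^+|-r\big|\le c$. If $r^+<0$, we also have
$$r_1+r-2c\le r_1^+-r^+\le r_1-r+c,$$
so $r\le3c/2$. In all cases $|\varphi(E^+)-\varphi(E)|\le4c$.

For a convex $\ell$-set $A$, let $\mathcal F(A)$ consist of the pairs $(E,E')$ of ideals of equal size with $A\subseteq E\setminus E'$. On such a pair $|\varphi(E)-\varphi(E')|\ge29\sigma$. Adding one element to each ideal changes the difference by at most $8c<58\sigma$. So such a move inside $\mathcal F(A)$ preserves its sign.

These moves and their inverses connect $\mathcal F(A)$. Indeed, first delete elements until $E$ is the least ideal containing $A$. Then add elements until $E'$ is the greatest ideal disjoint from $A$, letting $E$ grow along one fixed chain of ideals. The final pair does not depend on the initial one.

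Colour $A$ by the common sign, or arbitrarily if $\mathcal F(A)$ is empty. If $A\parallel A'$ and $D$ is the ideal generated by $A\cup A'$, convexity makes $D\setminus A'$ and $D\setminus A$ ideals. This pair belongs to $\mathcal F(A)$, and its reverse belongs to $\mathcal F(A')$. Thus the colours differ. □

Put $\kappa=\sigma(2\ell\sigma+1)$. A *schedule* of a set of blocks is a string of symbols $\mathrm{open}(e)$ and $\mathrm{close}(e)$ such that:

- each block of the set is opened once and later closed once;
- at most $\kappa$ blocks are open at any time;
- if $e$ is closed before $e'$ is opened, then $e<e'$.

The last part of the next proof is a variant of a result of [DJW12] on posets without two long incomparable chains.

**Lemma 3.** *In polynomial time one can partition $B(t)$ into two sets and find a schedule for each.*

*Proof.* Cut the chain of each letter into consecutive segments of $\ell$ blocks, with a possibly shorter last segment. The interval between the ends of a full segment contains a convex $\ell$-set, namely its first $\ell$ elements in a linear extension. By Lemma 2, the graph of $\parallel$ on full segments is bipartite. Colour it with two colours, and colour the short segments arbitrarily.

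Let $Q$ be the poset of the blocks of one colour. A subset of $Q$ with more than $2\ell\sigma$ elements meets three segments of one chain. The middle segment is full and lies between two elements of the subset. So two such subsets cannot be $\parallel$. In particular, ideals $E,E'$ of $Q$ of equal size satisfy $|E\setminus E'|\le2\ell\sigma$.

For $e\in Q$ put
$$\mathrm{lo}(e)=|\{e'\in Q:e'\le e\}|,\qquad \mathrm{hi}(e)=|Q|+1-|\{e'\in Q:e'\ge e\}|.$$
Then $\mathrm{lo}(e)\le\mathrm{hi}(e)$. For $j=1,\dots,|Q|$, open the blocks with $\mathrm{lo}(e)=j$ and then close those with $\mathrm{hi}(e)=j$. If $\mathrm{hi}(e)<\mathrm{lo}(e')$, the elements above $e$ and those below $e'$ must overlap, so $e<e'$.

Suppose $e<e'$ have the same letter and are both open in round $j$. Some ideal of size $j$ contains $e'$, and some ideal of size $j-1$ omits $e$. Enlarge the latter by one element. Comparing the two ideals shows that at most $2\ell\sigma+1$ elements of $Q$ lie between $e$ and $e'$, inclusive. Thus at most $\kappa$ blocks are open. □

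A *code* of $t$ is a pair of schedules for the parts of any partition of $B(t)$ into two sets. We write blocks as labels, whose numbers must be at most $m$, and pad each schedule at the end to length $2m$. The alphabets have size $m^{O(1)}$. Lemma 3 supplies a code for every trace of length at most $m$.

Conversely, we can decide in polynomial time whether a pair of strings is a code, and find its trace. It suffices to rebuild a string as in Theorem 1, recompute its labels, and check the schedules.

**Theorem 4.** *Let $\theta$ be octahedron-free and let $f$ be computed by an $n$-state automaton on $M(\Sigma,\theta)$. Some two-tape automaton with $n\,m^{O(1)}$ states has value $f(t)$ on each code of $t$, and value $0$ on all other pairs.*

*Proof.* We describe a deterministic checker that reads a string $z\in\Sigma^\star$ and two tapes. For each tape it stores the head position, the open labels marked as used or unused, and the componentwise maximum of the clocks already closed. It rejects malformed padding, more than $\kappa$ open labels, the opening of an open label, and the closing of a label that is not open. It also rejects the opening of a label whose clock does not dominate the stored maximum.

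Before each letter of $z$, and after the last, it reads as far as possible on the first tape and then on the second. After reading $\mathrm{close}(e)$ with $e$ unused, it suspends that tape and keeps $e$ open until $e$ is used.

For each letter, the checker stores the clock of its latest block, whether that block can still be continued, and how many occurrences the block still lacks. This lets it recognize a new block of $z$ and compute its clock. At a new block it requires the previous block of that letter to be complete. It also requires exactly one open unused label with the right letter and clock. It marks that label as used, and counts the occurrences in the block against the length in the label. It accepts if all blocks are complete, both tapes are exhausted and no label is open.

The checker has $m^{O(1)}$ states. If it accepts, the opened labels correspond bijectively to the blocks of $z$, so the tapes form a code of $[z]_\theta$. Conversely, on a code of $t$ it accepts every $z\in t$. When a block $e$ begins in $z$, all smaller blocks have been used, so its tape is not suspended before $\mathrm{open}(e)$. The label $e$ is therefore open and unused.

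Take the product of the checker with the given automaton, guessing $z$ letter by letter. The total weight on a pair of tapes is as required. Moves reading neither tape form no cycle, since each uses a label or decreases a count. They can therefore be eliminated without adding states. □

### 3.2 Bounding the Rank of the Conjectures

Let $f:X^m\times Y^m\to K$ be computed by a two-tape automaton with $n$ states. By placing a marker in front of each tape, at the cost of two states, we may assume that the automaton always reads a letter of $Y$ first. In this subsection we work over the algebraic closure $\bar K$. Functions of strings over $Y$ are extended linearly to combinations of strings of the same length.

For fixed $u$, the function $f(u,\cdot)$ has a one-tape automaton with $s=n(m+1)$ states. Its matrix for $y$ has blocks $A_yA_{u_{l+1}}\cdots A_{u_{l'}}$ in the positions $0\le l\le l'\le m$. Fix $0<i<m$, write $u=ab$ with $|a|=i$, and separate the indices below $i$ from the others. The matrix of a string $w$ over $Y$ takes the form
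$$\begin{pmatrix}P_a(w)&H_{ab}(w)\\0&Q_b(w)\end{pmatrix}.$$
For a single letter, $H_{ab}(y)=R_a(y)S_b$ with inner dimension $n$. Padding $\lambda,\gamma$ with zeros, we have $f(ab,v)=\lambda H_{ab}(v)\gamma$. Hence, omitting subscripts,
$$f(ab,pwq)=\lambda H(p)Q(w)Q(q)\gamma+\lambda P(p)H(w)Q(q)\gamma+\lambda P(p)P(w)H(q)\gamma. \tag{2}$$

For a family $T$ of matrices $T(w)$, let $\nu(T)$ be the least sum of the codimensions of a space $\mathcal R$ of row vectors and a space $\mathcal C$ of column vectors such that $\mathcal R\,T(w)\,\mathcal C=0$ for all $w$ (compare [FR04]). Equivalently, $\nu(T)$ is the least number of columns of $U$ plus rows of $V$ in a decomposition
$$T(w)=U\,G(w)+F(w)\,V$$
with $U,V$ independent of $w$.

**Lemma 5.** *Suppose $T(\xi,\eta)=\alpha(\xi)\beta(\eta)=\alpha'(\eta)\beta'(\xi)$, where $\xi,\eta$ range over vector spaces, $\beta$ is linear, and the two products have inner dimensions $k,k'$. Then $\nu(T)\le k+k'$.*

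*Proof.* Choose $\eta_0$ with $\beta(\eta_0)$ of maximal rank, and let $\mathcal C$ be its kernel. As in [Fl62], every $\beta(\eta)$ maps $\mathcal C$ into the image of $\beta(\eta_0)$. Otherwise $\beta(\eta_0+\tau\eta)$ would have larger rank for all but finitely many $\tau$.

Thus for $c\in\mathcal C$ there is $c'$ with
$$T(\xi,\eta)c=\alpha(\xi)\beta(\eta_0)c'=\alpha'(\eta_0)\beta'(\xi)c'.$$
Take for $\mathcal R$ the left kernel of $\alpha'(\eta_0)$. □

For a set $W$ of strings of length $m$ and an interval $I$ of positions, $W_I$ denotes the set of their factors on $I$. An *$e$-hybrid* of $W$ on $I$ is obtained by cutting $I$ into at most $e$ intervals $J$ and filling each with an element of $W_J$. There are at most $(m|W|)^e$ of them. If $I$ is not mentioned, it consists of all positions.

A *left context* of $I$ is a pair $(a,p)$, with $a\in X^i$ and $p$ a combination of strings over $Y$ on the positions before $I$. A *right context* $(q,b)$ is defined symmetrically.

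**Lemma 6.** *Let $W\subseteq Y^m$ and $1\le|I|\le2^h$. Take finite families of left and right contexts of $I$. Suppose $f(ab,pwq)=0$ for all these contexts and all $(h+1)$-hybrids $w$ of $W$ on $I$. Then the matrices*
$$T(w)[(a,p),(q,b)]=\lambda P_a(p)H_{ab}(w)Q_b(q)\gamma,\qquad w\in W_I,$$
*satisfy $\nu(T)\le n(10s^4)^h$.*

*Proof.* If $|I|=1$, the factorization $H_{ab}(y)=R_a(y)S_b$ gives $\nu(T)\le n$. Otherwise cut $I$ into nonempty intervals $I_1,I_2$ of length at most $2^{h-1}$. By induction, the lemma applies to $I_1$ with the right contexts $(\eta q,b)$, $\eta\in W_{I_2}$. It also applies to $I_2$ with the left contexts $(a,p\xi)$, $\xi\in W_{I_1}$.

Since $H(\xi\eta)=H(\xi)Q(\eta)+P(\xi)H(\eta)$, adding the two resulting decompositions gives
$$T(\xi\eta)=U\,G(\xi,\eta)+\alpha(\xi)\beta(\eta)+F(\xi,\eta)\,V. \tag{3}$$
The middle product collects the second term of the decomposition for $I_1$ and the first term of that for $I_2$. The three inner dimensions add up to at most $k=2n(10s^4)^{h-1}$. Extend (3) bilinearly to the spans of $W_{I_1}$ and $W_{I_2}$.

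The hypothesis on $2$-hybrids and (2) show that
$$T(\xi\eta)[(a,p),(q,b)]=0\quad\text{whenever }Q_b(\xi)=0\text{ and }P_a(\eta)=0. \tag{4}$$

For each $b$, the linear map $\xi\mapsto Q_b(\xi)$ has rank at most $s^2$. The field is infinite and there are finitely many $b$. So a generic choice of $\xi_1,\dots,\xi_{s^2}$ has images spanning the range for every $b$ at once. Choose $\eta_1,\dots,\eta_{s^2}$ in the same way for the maps $P_a$, and write
$$Q_b(\xi)=\sum_jd_j(b,\xi)Q_b(\xi_j),\qquad P_a(\eta)=\sum_le_l(a,\eta)P_a(\eta_l).$$

Let $D_j(\xi)$ and $E_l(\eta)$ be the diagonal matrices of these coefficients, indexed by right and left contexts respectively. Applying (4) to $\xi-\sum_j d_j(b,\xi)\xi_j$ and $\eta-\sum_l e_l(a,\eta)\eta_l$ gives
$$T(\xi\eta)=\sum_jT(\xi_j\eta)D_j(\xi)+\sum_lE_l(\eta)T(\xi\eta_l)-\sum_{j,l}E_l(\eta)T(\xi_j\eta_l)D_j(\xi). \tag{5}$$

Let $\mathcal R$ be the common left kernel of $U$ and the $\alpha(\xi_j)$. Let $\mathcal C$ be the common kernel of $V$ and the $\beta(\eta_l)$. Each has codimension at most $s^2k$. As a bilinear form on $\mathcal R\times\mathcal C$, the matrix $T(\xi\eta)$ equals $\alpha(\xi)\beta(\eta)$, by (3). Substituting (3) in (5), it also equals
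$$\sum_jF(\xi_j,\eta)\,VD_j(\xi)+\sum_lE_l(\eta)U\,G(\xi,\eta_l)-\sum_{j,l}E_l(\eta)T(\xi_j\eta_l)D_j(\xi).$$

Each $T(\xi_j\eta_l)$ is a constant matrix of rank at most $k$. So this expression has the form $\alpha'(\eta)\beta'(\xi)$, with inner dimension at most $s^2k+s^4k$. Lemma 5, applied to the restricted forms, gives
$$\nu(T)\le2s^2k+k+s^2k+s^4k\le5s^4k=n(10s^4)^h. \qquad\square$$

Now let $\mathcal U\subseteq X^m$, and let $g_u:Y^m\to K$, for $u\in\mathcal U$, be arbitrary conjectures for the functions $f(u,\cdot)$. We identify $g_u$ with the noncommutative polynomial $\sum_vg_u(v)v$. Treating one tape as a source of coefficients follows [HK91, MV98]. The *inner rank* of a matrix over $\bar K\langle Y\rangle$ is the least inner dimension of a factorization into two matrices over that ring.

A combination $p$ of strings of length $j$ is a *null prefix* if $g_u(pw)=0$ for all $u\in\mathcal U$ and $w\in Y^{m-j}$. Null suffixes are defined symmetrically. We call $W\subseteq Y^m$ *spanning* if:

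- it contains $y^m$ for every $y\in Y$;
- every string $w$ of length at most $m$ differs by a null prefix from a combination $\pi(w)$ of prefixes of $W$ of the same length;
- every such $w$ differs by a null suffix from a combination $\pi'(w)$ of suffixes of $W$ of the same length.

We let $\pi$ and $\pi'$ fix the empty string. From now on, put
$$h=\lceil\log_2m\rceil,\qquad\rho=3mn(10s^4)^h.$$

**Theorem 7.** *Let $W$ be spanning, and suppose $g_u(v)=f(u,v)$ for every $u\in\mathcal U$ and every $(h+3)$-hybrid $v$ of $W$. If $0<i<m$, $\mathcal A\subseteq X^i$, $\mathcal B\subseteq X^{m-i}$ and $\mathcal A\mathcal B\subseteq\mathcal U$, then the matrix $(g_{ab})_{a\in\mathcal A,b\in\mathcal B}$ has inner rank at most $\rho$.*

*Proof.* For $v\in Y^m$ define
$$\Phi_j(v)[a,b]=\lambda H_{ab}(\pi(v_{\le j}))\,Q_b(\pi'(v_{>j}))\,\gamma.$$
Then $\Phi_0=0$, and $\Phi_m(v)[a,b]=f(ab,\pi(v))=g_{ab}(\pi(v))=g_{ab}(v)$. It suffices to bound the inner rank of $\sum_v(\Phi_{j+1}(v)-\Phi_j(v))v$ by $\rho/m$ for each $j$.

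Write $p=\pi(v_{\le j})$, $y=v_{j+1}$ and $q=\pi'(v_{>j+1})$. Then
$$\Delta=\pi(v_{\le j+1})-py,\qquad\Delta'=\pi'(v_{>j})-yq$$
are a null prefix and a null suffix. Both are combinations of $2$-hybrids. By the agreement of $f$ and $g$, we have $f(ab,\Delta w)=0$ and $f(ab,w\Delta')=0$ whenever $w$ is an $(h+1)$-hybrid on the remaining positions. In particular $\lambda H(\Delta)Q(q)\gamma=-\lambda P(\Delta)H(q)\gamma$. Expanding $H(py)$, we obtain
$$\Phi_{j+1}(v)-\Phi_j(v)=\lambda P(p)H(y)Q(q)\gamma-\lambda P(\Delta)H(q)\gamma-\lambda H(p)Q(\Delta')\gamma .$$

The first term is a product, of inner dimension $n$, of a function of $(a,v_{\le j+1})$ and a function of $(v_{>j+1},b)$. Multiplying by $v$ and summing gives a matrix of inner rank at most $n$.

The second term vanishes if $j+1=m$. Otherwise apply Lemma 6 on the positions after $j+1$. The left contexts are the pairs $(a,\Delta)$, indexed by $(a,v_{\le j+1})$, and the right contexts pair the empty string with $b$. Up to sign, the term is
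$$U[(a,v_{\le j+1}),\cdot]\;G(q)[\cdot,b]+F(q)[(a,v_{\le j+1}),\cdot]\;V[\cdot,b].$$
After multiplying by $v$ and summing, the first product factors after position $j+1$. The second factors with all of $v$ on the left. Their total inner dimension is at most $n(10s^4)^h$.

The third term is symmetric, using the first $j$ positions and the right contexts $(\Delta',b)$. Adding the three bounds proves the theorem. □

### 3.3 Learning Unambiguous Languages

We use three published facts.

**(F1)** A function on $Y^\star$ computed by an automaton over a finite field $K$ can be exactly identified from membership and equivalence queries, with automata as conjectures. At every stage, the time used is polynomial in the number of states, $|Y|$, $\log|K|$ and the length of the longest counterexample [BV96, BBBKV00].

**(F2)** The inner rank of a matrix over $\bar K\langle Y\rangle$ equals its rank over the free skew field [Co06].

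**(F3)** Suppose a square matrix of order at most $d$, with entries of degree at most one, is invertible over the free skew field. Then it becomes invertible under some substitution of $d\times d$ matrices over $\bar K$ for the letters [DM17, Theorem 1.8, Proposition 1.12 and Lemma 4.2].

Random matrix substitutions were used for equivalence of multitape automata in [Wo13]. The substitution in Step 3 below is a form of Strassen's elimination of divisions, whose noncommutative version appears in [HW15].

**Theorem 8.** *Let $K$ be a finite field, and let $f:X^m\times Y^m\to K$ be computed by a two-tape automaton with $n$ states. Put $z=nm|X||Y|\lceil\log_2|K|\rceil$. Under any distribution on $X^m\times Y^m$, $f$ can be learned from examples and membership queries in time*
$$z^{O(\log^4m)}(\varepsilon\delta)^{-O(\log^2m)}.$$

*Proof.* Draw $N$ examples, with $N$ to be fixed below. Let $\mathcal S$ be the set of their first components, and let $\mathcal U$ be the set of $(h+1)$-hybrids of $\mathcal S$. We construct a short program consistent with the sample.

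*Step 1: obtaining conjectures.* For each $u\in\mathcal U$, run a copy of (F1) for $f(u,\cdot)$, extended by zero outside $Y^m$. When all copies are waiting on equivalence queries, let $g_u$ be the restriction of the current conjecture to $Y^m$.

Compute a spanning set $W$ from the direct sum of the conjectured automata. For each length, choose strings whose forward vectors form a basis of the vectors of that length, by extending the preceding basis by one letter. Do the same backwards, and pad the chosen strings to length $m$. Add the strings $y^m$ and the second components of the sample.

Compare $g_u(v)$ with $f(u,v)$ for all $u\in\mathcal U$ and all $(h+3)$-hybrids $v$ of $W$. If they differ somewhere, return $v$ to the copy for $u$ and repeat. All counterexamples have length $m$, so a known $S=z^{O(1)}$ bounds the number and size of each copy's conjectures. After at most $S|\mathcal U|$ rounds all tests succeed. Theorem 7 then applies, and the $g_u$ agree with the sample.

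*Step 2: substituting matrices.* Halve the interval of positions of the first tape repeatedly, obtaining a tree of depth at most $h$. A *node* is a triple $(a,I,b)$. Here $I$ is an interval of the tree, and $a,b$ fill the positions before and after $I$, using an element of $\mathcal S_J$ on each sibling $J$ of $I$ or of an ancestor of $I$.

If $I$ has halves $I_1,I_2$, the node has a matrix
$$G=(g_{acc'b})_{c\in\mathcal S_{I_1},\ c'\in\mathcal S_{I_2}}.$$
All its indices $acc'b$ lie in $\mathcal U$, so its inner rank $r$ is at most $\rho$. Substituting matrices of any order $e$ for the letters of $Y$ gives it rank at most $re$.

By (F2), $G$ has an $r\times r$ submatrix $G_0$ that is invertible over the free skew field. Each entry has an acyclic automaton with $(m+1)S$ states. Therefore $G_0=CL^{-1}C'$, where $C,C'$ are constant and $L$ is unitriangular, of order at most $\rho^2(m+1)S$, with entries of degree at most one. The matrix $\left(\begin{smallmatrix}L&C'\\C&0\end{smallmatrix}\right)$ is invertible exactly when $G_0$ is, both over the skew field and under any substitution.

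Put $d=\rho+\rho^2(m+1)S$. By (F3), $\det G_0(Z)$ is a nonzero polynomial in the entries of $d\times d$ matrices $Z=(Z_y)_{y\in Y}$. Its degree is at most $m\rho d$. There are at most $m|\mathcal U|\le m(mN)^{h+1}$ nodes with a matrix.

Let $\mathbb F$ be the smallest extension of $K$ with at least $2m^2\rho d(mN)^{h+1}/\delta$ elements, and choose $Z$ uniformly over $\mathbb F$. By the Schwartz–Zippel lemma, with probability at least $1-\delta/2$ every such node satisfies
$$\operatorname{rank}G(Z)=rd. \tag{6}$$

*Step 3: building the program.* For $v\in Y^m$, let $Z^v_y$ be the matrix of $(m+1)\times(m+1)$ blocks with $Z_y$ on the diagonal, the identity in each position $(j-1,j)$ with $v_j=y$, and zeros elsewhere. If $g$ is homogeneous of degree $m$, then $g(Z^v)$ is block triangular. Its diagonal blocks are $g(Z)$, and its block $(0,m)$ is $g(v)$ times the identity.

For a node $(a,I,b)$ we define a procedure that takes a string $w$ on $I$ and a string $v\in Y^m$. Under (6), it returns $g_{awb}(Z^v)$ whenever $w\in\mathcal S_I$. If $|I|=1$, it stores the at most $|X|$ automata needed, and returns zero on other letters.

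Otherwise, choose a largest nonsingular submatrix of $G(Z)$. Its rows involve at most $\rho d$ strings $p\in\mathcal S_{I_1}$, and its columns at most $\rho d$ strings $q\in\mathcal S_{I_2}$. Repeat these rows and columns in all $m+1$ blocks of $\Gamma=G(Z^v)$, obtaining index sets $\mathcal I,\mathcal J$.

The submatrix $\Gamma[\mathcal I,\mathcal J]$ is block triangular and nonsingular for every $v$. Under (6) its order is $r(m+1)d$, which is an upper bound on the rank of $\Gamma$. Hence
$$\Gamma=\Gamma[\cdot,\mathcal J]\;\Gamma[\mathcal I,\mathcal J]^{-1}\;\Gamma[\mathcal I,\cdot], \tag{7}$$
where the right side is zero if $r=0$.

Formula (7) expresses $g_{acc'b}(Z^v)$ through the matrices $g_{acqb}(Z^v)$, $g_{apqb}(Z^v)$ and $g_{apc'b}(Z^v)$. The procedure stores the automata for the $g_{apqb}$. On $w=cc'$, it obtains the other matrices by calling the nodes $(a,I_1,qb)$ on $c$ and the nodes $(ap,I_2,b)$ on $c'$. Correctness follows by induction.

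On $(u,v)$, the program calls the root and outputs the first entry of block $(0,m)$. Under (6) it is consistent with the sample.

*Step 4: counting.* The program uses at most $(2\rho d)^{h+1}$ nodes. Each stores at most $(\rho d)^2+|X|$ automata, together with its chosen rows and columns. Since $\rho,d=z^{O(\log m)}$, the program, including $Z$, has a description of $B=z^{O(\log^2m)}\log|\mathbb F|$ bits.

By Occam's razor [BEHW87], if $N\ge(B+1+\log_2(2/\delta))/\varepsilon$, then with probability at least $1-\delta/2$ every consistent program of this length has error at most $\varepsilon$. As $B$ grows only logarithmically with $N$, we can take
$$N=z^{O(\log^2m)}(\varepsilon\delta)^{-O(1)}.$$
Both $|\mathcal U|$ and $|W|$ are $(zN)^{O(\log m)}$. Step 1 therefore takes time $(zN)^{O(\log^2m)}$, and the other steps fit within this bound. □

Combining this with the encoding of Section 3.1 gives our main result.

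**Theorem 9.** *Fix an alphabet with an octahedron-free concurrence relation. The trace languages defined by unambiguous automata with $n$ states can be learned from membership queries and examples, under any distribution on traces of length at most $m$, in time*
$$(nm)^{O(\log^4m)}\cdot\mathrm{poly}(1/\varepsilon,1/\delta).$$

*Proof.* View the target as an automaton over $\mathbb F_2$, and apply Theorem 8 to the two-tape automaton of Theorem 4. Encode each example by Lemma 3. Answer a query on a pair by $0$ if the pair is not a code, and otherwise by one membership query on its trace. The hypothesis encodes its input, runs the learned program, and accepts if the result is $1$.

For $\varepsilon=\delta=1/4$ this takes time $(nm)^{O(\log^4m)}$ under every distribution. Repetition and testing raise the confidence, and boosting [Sc90] raises the accuracy, with polynomial overhead. Both pass membership queries to the teacher unchanged. □

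The argument does not give exact identification, since a new counterexample may change earlier conjectures and lower the ranks already found. Nor does it cover three binary tapes, where a cut of one tape can be crossed at any point of a grid rather than of a line. A version of Lemma 6 for grids would be the first step towards arbitrary concurrence relations.
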